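\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}

\title{Optimal pathwise stability of Wasserstein contractive Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

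\begin{abstract}
\noindent
We determine how small one can make the probability that a Markov chain Monte Carlo estimate ever leaves a prescribed error band after time $N$. For independent Gaussian samples and every non-increasing band, the minimax value of this two-sided failure probability is exactly a one-sided Brownian crossing probability. For chains with a Wasserstein contraction or a spectral gap, and integrands with $p>2$ moments, we construct a single-run estimator which attains this value up to a factor $1+O(N^{-\kappa})$ and a stretched exponential term. For the band $\log(n)/\sqrt n$, this replaces Hofstadler's bound $c/\log N$ by the optimal order $\exp(-\log^2(N)/2\sigma^2)$, with the sharp constant. The ergodic average is not optimal: at iterated logarithm rates it fails twice as often.
\end{abstract}

\noindent
\textbf{MSC classification:} 60J22, 65C05, 62L12, 60J65

\noindent
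\textbf{Keywords:} Markov chain Monte Carlo, time-uniform error bounds, minimax estimation, boundary crossing, spectral gap

\section{Introduction}\label{sec:intro}

Markov chain Monte Carlo (MCMC) methods approximate an integral
\[
\pi(f)=\int_\cX f(x)\,\pi(\d x)
\]
from the states of a Markov chain $(X_n)_{n\in\N}$ with invariant distribution $\pi$. The usual estimator is the ergodic average $\frac1nS_nf$, where $S_nf=\sum_{j=1}^nf(X_j)$. For a fixed sample size its error is well understood, see \cite{JO10,Rud12} for mean squared errors and \cite{DMNS21} for deviation inequalities.

A user who inspects a simulation while it runs needs a guarantee for all sample sizes at once. We call a non-increasing sequence $r=(r_n)_{n\ge N}$ of positive numbers a \emph{rate}. For an estimator $\mu=(\mu_n)_{n\ge N}$ we study the \emph{failure probability}
\[
F_N(\mu,r)=\PP\big[\,\exists n\ge N\colon |\mu_n-\pi(f)|>r_n\big].
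\]

The law of the iterated logarithm, proved for a class of contractive chains in \cite{BMS12}, identifies the rates that eventually hold for the ergodic average. It does not quantify $F_N$. This was done by Hofstadler \cite[Theorems 5.2 and 5.6]{Hof26} for Wasserstein contractive chains and Lipschitz functions, under a moment condition of order larger than two. He proved that the ergodic average satisfies
\begin{equation}\label{eq:old}
F_N\le\frac{c}{\log N}\ \text{ for } r_n=\frac{\log n}{\sqrt n},
\qquad
F_N\le\frac{c}{N^{2\alpha}}\ \text{ for } r_n=n^{-1/2+\alpha},
\end{equation}
and that the median of $\ell$ independent runs fails with a probability that is exponentially small in $\ell$. He asked whether such results hold under an $L^2$-spectral gap, and whether there is an optimal trade-off between the rate and the probability \cite[Section 6]{Hof26}.

We find the optimal trade-off, among all estimators that use only the simulated states, and we attain it in both settings. Let $\sigma^2>0$ be the asymptotic variance, let $B$ be a standard Brownian motion, and put
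\begin{equation}\label{eq:Q}
Q_N(r)=\PP\big[\,\exists t\in[N,\infty)\colon \sigma B_t/t>r_{\lfloor t\rfloor}\big].
\end{equation}
Note that there is no absolute value in \eqref{eq:Q}. Our contributions are the following.
\begin{itemize}
\item[1)] For independent Gaussian samples with unknown mean, the minimax value of $F_N$ equals $Q_N(r)$, for every $N$ and every rate. See Theorem~\ref{thm:gauss}.
\item[2)] Let $f\in L^p(\pi)$ with $p>2$. Assume either a Wasserstein contraction with $f$ Lipschitz, or a spectral gap. We construct an estimator $\widehat\mu$ from a single run such that
\[
|F_N(\widehat\mu,r)-Q_N(r)|\le CN^{-\kappa}Q_N(r)+Ce^{-N^\kappa},
\]
with $C,\kappa>0$ independent of $N$ and $r$. See Theorem~\ref{thm:main}.
\item[3)] Under the same assumptions, the failure probability of the ergodic average lies between $2Q_N-Q_N^2$ and $2Q_N$, up to a negative power of $N$. See Theorem~\ref{thm:average}.
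\end{itemize}

For the first rate in \eqref{eq:old}, statement 2) gives
\[
F_N(\widehat\mu,r)\sim\frac\sigma2\,\phi\Big(\frac{\log N}{\sigma}\Big),
\]
where $\phi$ is the standard normal density. Even the constant in this formula is optimal. For the second rate we obtain the optimal value $\exp(-(1+o(1))N^{2\alpha}/2\sigma^2)$ for all $\alpha\in(0,1/2)$. Statement 3) improves the first bound in \eqref{eq:old} for the average itself. A change of estimator is nevertheless unavoidable, because the average and the median of a fixed number of runs can fail with polynomial probability, see Remark~\ref{rem:poly}. In contrast to \cite{Hof26}, we do not compute the constant $C$ numerically.

Let us relate this to other time-uniform results. Confidence sequences go back to Darling and Robbins \cite{DR67}. Finite-sample constructions of iterated logarithm width are given in \cite{HRMS21}, and for heavy-tailed data with constant conditional mean in \cite{WR23}. For dependent data, strong invariance principles \cite{BLW14,CDM18,PYZ24} transfer Brownian behaviour to the average. Ge and Liu \cite{GL26} use this route to obtain asymptotic confidence sequences for MCMC. The necessity of an iterated logarithm for arbitrary procedures is known from \cite{Far64,DH24}, and \cite{Bal26} studies a minimax problem for sequential detection boundaries. We are not aware of an earlier determination of the minimax failure probability, even for Gaussian samples.

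The proof has two parts. First, one may always arrange that the intervals $[\mu_n-r_n,\mu_n+r_n]$ are nested, which is a variant of the running intersection of \cite{DR67}. The Gaussian problem then becomes one of following a random walk at bounded speed. In such control problems it is classical that moving at full speed towards the target is optimal \cite{IW77,BSW80}, and L\'evy's description of reflected Brownian motion lets us compute the value. Second, we show that clipped and slightly randomised batch sums of the chain have a Gaussian joint law up to a small \emph{relative} error. Here we use the Nagaev--Guivarc'h spectral method \cite{HH01} and a weighted distance of the type introduced in \cite{HMS11}. Clipping is a standard remedy for heavy tails \cite{BCL13}, and smoothing by added noise is familiar from the asymptotic equivalence of experiments \cite{BCLZ04}.

Section~\ref{sec:setting} states the assumptions. The Gaussian problem is solved in Section~\ref{sec:gauss}, and the comparison inequalities are proved in Section~\ref{sec:comparison}. The main results and their applications are in Section~\ref{sec:main}.

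\section{Wasserstein contractive Markov chains}\label{sec:setting}

This section fixes the setting and derives two consequences of our assumptions.

\subsection{Preliminaries and notation}

Let $\cX$ be a Polish space with its Borel $\sigma$-algebra, and let $d$ be a lower semi-continuous metric on $\cX$. The chain $(X_n)_{n\in\N}$ has kernel $P$, invariant distribution $\pi$ and initial distribution $\nu$, so that $X_1\sim\nu$. We write $\PP_\nu$ and $\E_\nu$ when the initial distribution matters. An \emph{estimator} is a sequence $(\mu_n)$ in which $\mu_n$ is a measurable function of $X_1,\dots,X_n$ and of auxiliary randomness independent of the chain.

All functions are measurable. The Lipschitz constant of $g$ with respect to $d$ is $\norm g_d$, and $\norm g_p$ is the norm in $L^p(\pi)$. The centred functions in $L^2(\pi)$ form the space $L^2_0(\pi)$. For $T>0$ we define the clipped function
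\[
f_T=\max\{-T,\min\{f,T\}\}.
\]

\subsection{Contractions and spectral gaps}

Let $\cW(\nu_1,\nu_2)$ be the infimum of $\E\, d(X,Y)$ over all couplings $(X,Y)$ of $\nu_1$ and $\nu_2$, and set
\[
\tau(P)=\sup_{x\ne y}\frac{\cW(P(x,\cdot),P(y,\cdot))}{d(x,y)}.
\]
As in \cite{Hof26}, the chain is called \emph{Wasserstein contractive} if $\tau(P)<\infty$ and $\tau(P^{m_0})<1$ for some $m_0\in\N$. Fix $x_0\in\cX$ and put $V=1+d(x_0,\cdot)$.

\begin{ass}\label{ass}
We have $f\in L^p(\pi)$ for some $p\in(2,\infty)$, and one of the following conditions holds.
\begin{itemize}
\item[(W)] The chain is Wasserstein contractive, $\pi(V)<\infty$ and $\norm f_d<\infty$. Moreover, either $\nu(V)<\infty$ or $\frac{\d\nu}{\d\pi}\in L^q(\pi)$ for some $q>1$.
\item[(G)] We have $\norm{P^{m_0}}_{L^2_0(\pi)\to L^2_0(\pi)}<1$ for some $m_0\in\N$, and $\frac{\d\nu}{\d\pi}\in L^q(\pi)$ for some $q>1$.
\end{itemize}
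\end{ass}

\begin{rem}
The hypotheses of \cite[Theorem 5.2]{Hof26} imply (W). They require that $E_1(x)=\int d(x,y)\pi(\d y)$ lies in $L^p(\pi)$ for $p=2q/(q-1)$, and we have $|f-\pi(f)|\le\norm f_dE_1$. Condition (W) asks only for a first moment of the metric, and it allows every deterministic starting point.
\end{rem}

Assumption~\ref{ass} is in force from now on. Constants $C,c>0$ and $\gamma\in(0,1)$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $p$, on the asymptotic variance $\sigma^2$ defined below, and on bounds for the quantities in Assumption~\ref{ass}. In particular they never depend on $N$, $r$ or $T$. ``Large'' means larger than such a constant. We fix
\begin{equation}\label{eq:eta}
\eta=\frac{p-2}{26p},\qquad\kappa=\frac\eta8,\qquad\text{so that}\qquad\frac1p+\eta=\frac12-12\eta .
\end{equation}

Recall from \cite[Section 2.2]{Hof26} that $\tau$ is submultiplicative and that $\cW(\nu_1P,\nu_2P)\le\tau(P)\cW(\nu_1,\nu_2)$. Under (W) it follows that
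\begin{equation}\label{eq:lip}
\tau(P^k)\le C\gamma^k\qquad\text{and}\qquad|P^kg-\pi(g)|\le C\gamma^k\norm g_dV
\end{equation}
for all $k\ge0$ and all Lipschitz functions $g$.

\begin{lem}\label{lem:var}
For $T\ge2$ the limits
\[
\sigma^2=\lim_{k\to\infty}\frac{\Var_\pi(S_kf)}k,\qquad
\sigma_T^2=\lim_{k\to\infty}\frac{\Var_\pi(S_kf_T)}k
\]
exist. Moreover, $\Var_\pi(S_kf_T)\le Ck$ for all $k$, and
\[
|\pi(f)-\pi(f_T)|\le CT^{1-p},\qquad|\sigma^2-\sigma_T^2|\le CT^{1-p/2}\log T.
\]
\end{lem}

\begin{proof}
Let $g$ be one of $f$, $f_T$ and $f-f_T$. Then $\norm{P^kg-\pi(g)}_2\le C\gamma^k$. Under (G) this is immediate. Under (W), the $L^1$ norm decays geometrically by \eqref{eq:lip} and the $L^p$ norm is at most $2\norm f_p$, so the claim follows from H\"older's inequality. Hence the stationary covariances of $g$ decay geometrically. This gives $\Var_\pi(S_kg)\le Ck$ and the existence of $\sigma^2(g)=\lim_k\Var_\pi(S_kg)/k$.

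Now take $g=f-f_T$. Then $\norm g_1\le CT^{1-p}$ and $\norm g_2^2\le CT^{2-p}$. By the triangle inequality in $L^2$,
\[
|\sigma-\sigma_T|^2\le\sigma^2(g)\le C\sum_{k\ge0}\min\{T^{2-p},\gamma^k\}\le CT^{2-p}\log T.
\]
Since $\sigma+\sigma_T\le C$, the lemma follows.
\end{proof}

We assume $\sigma>0$, except in Remark~\ref{rem:zero}. Put $\nu_0=\nu$ if (W) is used with the condition $\nu(V)<\infty$, and $\nu_0=\pi$ otherwise. By H\"older's inequality, every event $E$ satisfies
\begin{equation}\label{eq:holder}
\PP_\nu[E]\le C\,\PP_{\nu_0}[E]^c.
\end{equation}
The next lemma allows us to treat (W) and (G) together.

\begin{lem}\label{lem:space}
There is a complex Banach space $(\BB,\norm\cdot)$ of functions, with $\norm1=1$, such that for all $g\in\BB$, $k\ge0$, $a\in\N$ and $T\ge1$,
\begin{itemize}
\item[i)] $\pi(|g|)+\E_{\nu_0}|g(X_a)|\le C\norm g$,
\item[ii)] $\norm{P^kg-\pi(g)}\le C\gamma^k\norm g$,
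\item[iii)] $\norm{f_Tg}\le CT\norm g$.
\end{itemize}
\end{lem}

\begin{proof}
Under (G) take $\BB=L^2(\pi)$. Under (W) define
\[
D(x,y)=\sqrt{(1\wedge d(x,y))(V(x)+V(y))},\qquad
[g]=\sup_{x\ne y}\frac{|g(x)-g(y)|}{D(x,y)},
\]
and let $\BB=\{g\colon[g]<\infty\}$ with $\norm g=|\pi(g)|+[g]$. Integration in $y$ gives $|g|\le C\norm g\sqrt V$. So Cauchy sequences converge pointwise with an integrable majorant, and $\BB$ is complete. By \eqref{eq:lip} we have $P^kV\le C(1+\gamma^kV)$, and i) follows.

For ii), fix $x\ne y$ and write $\delta=d(x,y)$ and $v=V(x)+V(y)$, so that $v\ge\max\{\delta,1\}$. Couple $P^k(x,\cdot)$ and $P^k(y,\cdot)$ with expected distance at most $C\gamma^k\delta$. The Cauchy--Schwarz inequality yields
\[
|P^kg(x)-P^kg(y)|^2\le C[g]^2\,(1\wedge\gamma^k\delta)(1+\gamma^kv).
\]
The product of the last two factors is at most $2\gamma^k\delta v$ if $\delta\le1$. It is at most $\gamma^k\delta+\gamma^kv\le2\gamma^kv$ if $\delta>1$. Thus $[P^kg]\le C\gamma^{k/2}[g]$, which proves ii).

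Finally, $|f_T(x)-f_T(y)|\le CT\sqrt{1\wedge d(x,y)}$. Therefore
\begin{align*}
|f_T(x)g(x)-f_T(y)g(y)|&\le T|g(x)-g(y)|+|g(y)|\,|f_T(x)-f_T(y)|\\
&\le CT\norm gD(x,y).
\end{align*}
Together with $|\pi(f_Tg)|\le T\pi(|g|)$ this gives iii).
\end{proof}

\section{The Gaussian problem}\label{sec:gauss}

In this section we compute the minimax failure probability for independent Gaussian samples. We write
\[
\beta(t)=\sigma B_t/t=\sigma W_{1/t},\qquad t>0,
\]
where $W$ is again a standard Brownian motion, by time inversion.

\subsection{Followers}

Let $\varrho_0\ge\varrho_1\ge\dots$ be positive radii, and put $\delta_k=\varrho_{k-1}-\varrho_k$.

\begin{defi}
The \emph{follower} of a real sequence $(y_k)_{k\ge0}$ with radii $(\varrho_k)$ is the sequence $(z_k)_{k\geq 0}$ in which $z_0=y_0$, and $z_k$ is the point of $[z_{k-1}-\delta_k,\,z_{k-1}+\delta_k]$ closest to $y_k$.
\end{defi}

The intervals $[z_k-\varrho_k,z_k+\varrho_k]$ are nested. Passing to the follower never turns a success into a failure.

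\begin{lem}\label{lem:follow}
Let $\theta\in\R$. If $|y_k-\theta|\le\varrho_k$ for all $k$, then $|z_k-\theta|\le\varrho_k$ for all $k$.
\end{lem}

\begin{proof}
We use induction. If $|z_{k-1}-\theta|\le\varrho_{k-1}$, then the intervals $[z_{k-1}-\delta_k,z_{k-1}+\delta_k]$ and $[\theta-\varrho_k,\theta+\varrho_k]$ have a common point. The point $z_k$ lies between this point and $y_k$. Hence it belongs to the second interval.
\end{proof}

\subsection{The exact minimax value}

\begin{prop}\label{prop:control}
Let $0<s_0<s_1<\dots$ tend to infinity. Let $(A_k)_{k\ge0}$ be adapted to a filtration $(\cF_k)$. Suppose that $A_k-A_{k-1}$ is independent of $\cF_{k-1}$ and has the law $\cN(0,\sigma^2/s_{k-1}-\sigma^2/s_k)$. Write $A_\infty$ for the almost sure limit of $A_k$. Then every adapted sequence $(y_k)$ satisfies
\[
\PP\big[\exists k\colon|y_k-A_\infty|>\varrho_k\big]\ge
\PP\big[\exists k\ \exists t\in[s_k,s_{k+1})\colon\beta(t)>\varrho_k\big].
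\]
Equality holds if $(y_k)$ is the follower of $(A_k)$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:follow} we may assume that $|y_k-y_{k-1}|\le\delta_k$ for all $k$. Then $(y_k)$ converges and $|y_k-A_\infty|-\varrho_k$ is non-decreasing in $k$. With $D_k=|A_k-y_k|$ we obtain
\begin{equation}\label{eq:limit}
\big\{\exists k\colon|y_k-A_\infty|>\varrho_k\big\}=\Big\{\lim_{k\to\infty}(D_k-\varrho_k)>0\Big\}
\end{equation}
almost surely. Let $\xi_k$ be $A_k-A_{k-1}$ multiplied by the sign of $A_{k-1}-y_{k-1}$, where the sign of $0$ is $1$. By symmetry, $\xi_k$ is independent of $\cF_{k-1}$ and has the same law as $A_k-A_{k-1}$. The triangle inequality gives
\begin{equation}\label{eq:recursion}
D_0\ge0,\qquad D_k\ge\big(|D_{k-1}+\xi_k|-\delta_k\big)_+.
\end{equation}
For the follower of $(A_k)$ these are equalities.

We now use L\'evy's identity, see \cite[Chapter VI, \S2]{RY99}. For a Brownian motion $w$ started at zero, $x\ge0$ and $u>0$, it states that
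\[
|x+w_u|\overset{\rm law}=\max\Big\{x+w_u,\ \max_{0\le s\le u}(w_u-w_s)\Big\}.
\]
Take $w_s=\sigma(W_{1/s_{k-1}}-W_{1/s_{k-1}-s})$ and $u=1/s_{k-1}-1/s_k$. Writing $M_{k}=\max_{s_k\le t\le s_{k+1}}\beta(t)$, we see that $(|x+\xi_k|-\delta_k)_+$ has the law of
\[
\Psi_k(x)=\max\big\{x+\beta(s_{k-1})-\beta(s_k)-\delta_k,\ \ M_{k-1}-\beta(s_k)-\delta_k,\ \ 0\big\}.
\]
The random maps $\Psi_k$ are non-decreasing. They are independent, because they use increments of $W$ over intervals with disjoint interiors. Set $\widetilde D_0=0$ and $\widetilde D_k=\Psi_k(\widetilde D_{k-1})$. By \eqref{eq:recursion} and induction, $D_k$ is stochastically at least as large as $\widetilde D_k$. For the follower the two have the same law.

The variables $G_k=\widetilde D_k+\beta(s_k)-\varrho_k$ satisfy $G_0=\beta(s_0)-\varrho_0$ and
\[
G_k=\max\big\{G_{k-1},\ M_{k-1}-\varrho_{k-1},\ \beta(s_k)-\varrho_k\big\}.
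\]
Since $\beta(s_k)\le M_k$ and $\beta(s_k)\to0$, it follows that
\[
\lim_{k\to\infty}(\widetilde D_k-\varrho_k)=\lim_{k\to\infty}G_k=\sup_{k\ge0}(M_k-\varrho_k)
\]
almost surely. Stochastic order and equality in law both pass to the limit. Now \eqref{eq:limit} and the continuity of $\beta$ give the result.
\end{proof}

For $\theta\in\R$, let $F_N^\theta$ denote the failure probability for $\cX=\R$, $f(x)=x$ and $P(x,\cdot)=\nu=\cN(\theta,\sigma^2)$. Estimators may depend on $N$, $r$ and $\sigma$, but not on $\theta$.

\begin{thm}\label{thm:gauss}
For every $N\in\N$ and every rate $r$,
\[
\min_\mu\ \sup_{\theta\in\R}F_N^\theta(\mu,r)=Q_N(r).
\]
The follower of $(\frac1nS_nf)_{n\ge N}$ with radii $(r_n)_{n\ge N}$ has failure probability $Q_N(r)$ for every $\theta$.
\end{thm}

\begin{proof}
For fixed $\theta$, the sample means have the joint law of $(\theta+\beta(n))_{n\ge N}$. Apply Proposition~\ref{prop:control} with $s_k=N+k$, $\varrho_k=r_{N+k}$ and $A_k=\beta(N+k)-\beta(N)$, in the natural filtration of $(A_k)$. Taking the follower commutes with translations, so this proves the second assertion.

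For the lower bound, draw $\theta$ from the prior $\cN(0,\sigma^2/u)$, where $u>0$. After $n$ observations the posterior mean is $S_nf/(n+u)$ and the posterior variance is $\sigma^2/(n+u)$. The posterior means converge to $\theta$. They satisfy the hypotheses of Proposition~\ref{prop:control} with $s_k=N+k+u$, in the filtration generated by the observations and the auxiliary randomness. Hence every estimator satisfies
\begin{equation}\label{eq:bayes}
\int_\R F_N^\theta(\mu,r)\,\cN(0,\sigma^2/u)(\d\theta)\ge\PP\big[\exists t\ge N\colon\beta(t+u)>r_{\lfloor t\rfloor}\big].
\end{equation}
Let $u\downarrow0$. By the continuity of $\beta$ and Fatou's lemma, the lower limit of the right hand side is at least $Q_N(r)$.
\end{proof}

\subsection{Perturbations of the boundary}

For probabilities $x,x'$ depending on $N$ and $r$, we write
\[
x\simeq x'\qquad\text{if}\qquad|x-x'|\le CN^{-\kappa}x'+Ce^{-N^\kappa}.
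\]
This relation is transitive. It holds trivially for bounded $N$, so we may always take $N$ large when proving it. Put $h(t)=t^{-1/2-\eta/4}$ and
\[
Q_N^{(K)}(r)=\PP\big[\exists t\ge N\colon\beta(t)+Kh(t)>r_{\lfloor t\rfloor}\big].
\]

\begin{lem}\label{lem:shift}
For $|K|\le2$ we have $Q^{(K)}_N(r)\simeq Q_N(r)$. Moreover, with probability at least $1-Ce^{-N^\kappa}$,
\begin{equation}\label{eq:osc}
|\beta(s)-\beta(t)|\le h(t)\quad\text{for all }s,t\ge N\text{ with }|s-t|\le2t^{1-\eta}.
\end{equation}
\end{lem}

\begin{proof}
Adding $Kh$ to $\beta$ amounts to adding $s\mapsto Ks^{1/2+2\kappa}/\sigma$ to $W$ on $[0,1/N]$. The derivative of this function has $L^2$ norm $\varepsilon\le CN^{-2\kappa}$. Let $E$ be the event in \eqref{eq:Q}. By the Cameron--Martin formula,
\[
Q_N^{(K)}(r)=\E\big[\mathbf 1_E\,e^{\varepsilon Z-\varepsilon^2/2}\big]
\]
for some standard normal variable $Z$. On $\{|Z|\le N^\kappa\}$ the exponential equals $1+O(N^{-\kappa})$. Furthermore, $\E[(1+e^{\varepsilon Z})\mathbf 1_{\{|Z|>N^\kappa\}}]\le Ce^{-N^{2\kappa}/4}$. This proves the first claim.

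Let $N$ be large and $t\in[n,n+1)$. Then all $s$ in \eqref{eq:osc} satisfy $|s-n|\le4n^{1-\eta}$. The image of this range under $s\mapsto1/s$ has length at most $Cn^{-1-\eta}$. By the reflection principle, the oscillation of $\beta$ over this range exceeds $h(n+1)$ with probability at most $C\exp(-cn^{\eta/2})$. Summing over $n\ge N$ gives the second claim.
\end{proof}

\section{Comparison inequalities}\label{sec:comparison}

We return to the Markov chain. Since $Q_N(r)$ can be smaller than every power of $N$, we need to compare the chain with the Gaussian model in relative error.

\subsection{Laplace transforms of clipped sums}

\begin{lem}\label{lem:laplace}
Let $T$ be large and $\bar f=f_T-\pi(f_T)$. There are a constant $c_0>0$ and a function $\Lambda$, holomorphic near the disc $\{|z|\le2c_0/T\}$, with the following properties.
\begin{itemize}
\item[i)] For $|z|\le c_0/(T\log T)$ we have $|\Lambda(z)-\sigma_T^2z^2/2|\le CT\log^2(T)\,|z|^3$.
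\item[ii)] For all $a,m,b\in\N$ there is an event in $\sigma(X_a)$, of $\PP_\nu$-probability at least $1-Ce^{-cb}$, on which
\[
\bigg|e^{-m\Lambda(z)}\,\E\bigg[\exp\bigg(z\sum_{j=a}^{a+m-1}\bar f(X_j)\bigg)\,\bigg|\,X_a\bigg]\bigg|\le2e^{CbT|z|}
\]
for all complex $z$ with $|z|\le c_0/T$.
\end{itemize}
\end{lem}

\begin{proof}
Define $P_zg=e^{z\bar f}Pg$ and $\Pi g=\pi(g)$. The conditional expectation in ii) is $P_z^m1(X_a)$. By Lemma~\ref{lem:space}, the operator $P_z$ on $\BB$ is holomorphic in $z$, and $\norm{P_z-P}\le CT|z|$ for $|z|\le1/T$.

We apply analytic perturbation theory \cite[Chapter VII, \S1]{Kat76}. With $\gamma$ from Lemma~\ref{lem:space}, the resolvent of $P$ is bounded by a constant outside the two open discs with centres $0$ and $1$ and radii $(1+2\gamma)/3$ and $(1-\gamma)/3$. By a Neumann series the same holds for $P_z$ if $T|z|\le3c_0$ and $c_0$ is small. The Riesz projection $\Pi_z$ of the second disc satisfies $\norm{\Pi_z-\Pi}\le CT|z|$, so it has rank one. The corresponding eigenvalue can be written as $e^{\Lambda(z)}$, with $\Lambda$ bounded and holomorphic and $\Lambda(0)=0$. The Schwarz lemma and integration over the boundary of the first disc give, with a new $\gamma<1$,
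\begin{equation}\label{eq:spectral}
|\Lambda(z)|\le CT|z|,\qquad\big\Vert e^{-k\Lambda(z)}P_z^k-\Pi_z\big\Vert\le C\gamma^k.
\end{equation}
Decreasing $c_0$, we may assume that $|\pi(\Pi_z1)-1|\le1/2$.

\textbf{Proof of i).} From \eqref{eq:spectral} we get
\begin{equation}\label{eq:stationary}
\E_\pi e^{zS_k\bar f}=e^{k\Lambda(z)}\pi(\Pi_z1)\big(1+O(\gamma^k)\big).
\end{equation}
Thus $k^{-1}\log\E_\pi e^{zS_k\bar f}\to\Lambda(z)$ uniformly near zero, so that $\Lambda'(0)=0$ and $\Lambda''(0)=\sigma_T^2$. Choose $k\le C\log T$ with $\gamma^k\le T^{-3}$, and let $|z|\le2c_0/(T\log T)$. Then $|zS_k\bar f|\le C$. Taylor's formula and Lemma~\ref{lem:var} give
\[
\E_\pi e^{zS_k\bar f}=1+O(k|z|^2)=1+O\big(1/(T^2\log T)\big),
\]
and the same holds for $k+1$. Dividing \eqref{eq:stationary} for $k+1$ by \eqref{eq:stationary} for $k$, we find $|\Lambda(z)|\le C/(T^2\log T)$ on this disc. Cauchy's estimates yield i) on the disc of half the radius.

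\textbf{Proof of ii).} Put $H_k(z,x)=e^{-k\Lambda(z)}P_z^k1(x)$. Since $|\bar f|\le2T$, we have $|H_k(z,x)|\le e^{CkT|z|}$ for all $x$. This settles the case $m\le b$. If $m>b$, then $\norm{H_m(z,\cdot)-H_b(z,\cdot)}\le C\gamma^b$ by \eqref{eq:spectral}. By Cauchy's integral formula,
\[
\Delta(x)=\sup_{|z|\le c_0/T}|H_m(z,x)-H_b(z,x)|
\]
is at most twice the average of $|H_m(z,x)-H_b(z,x)|$ over the circle $|z|=2c_0/T$. Lemma~\ref{lem:space}~i) therefore gives $\E_{\nu_0}\Delta(X_a)\le C\gamma^b$. By Markov's inequality and \eqref{eq:holder}, the event $\{\Delta(X_a)\le1\}$ has the required properties.
\end{proof}

\begin{cor}\label{cor:laplace}
Let $t$ be large, $T=t^{1/p+\eta}$ and $\frac12t^{1-\eta}\le M\le t$. For all $a,m\in\N$ with $m\le M$ there is an event in $\sigma(X_a)$, of probability at least $1-C\exp(-ct^{2\eta})$, on which
\[
\E\bigg[\exp\bigg(z\sum_{j=a}^{a+m-1}\big(f_T(X_j)-\pi(f)\big)\bigg)\,\bigg|\,X_a\bigg]=e^{m\sigma^2z^2/2}\big(1+O(t^{-2\eta})\big)
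\]
for all complex $z$ with $|z|\le2t^{3\eta}/\sqrt M$.
\end{cor}

\begin{proof}
By \eqref{eq:eta} we have $T=t^{1/2-12\eta}$ and $T^p\ge t$. For the given $z$ it follows that $T|z|\le3t^{-17\eta/2}$ and $m|z|^2\le4t^{6\eta}$.

Apply Lemma~\ref{lem:laplace} with $b=\lceil t^{2\eta}\rceil$. On the resulting event, the function $H_m(\cdot,X_a)$ is bounded by a constant on the disc of radius $c_0/(bT)$, and it equals $1$ at zero. The Schwarz lemma gives $H_m(z,X_a)=1+O(bT|z|)=1+O(t^{-6\eta})$. By Lemmas~\ref{lem:laplace}~i) and \ref{lem:var}, the remaining errors in the exponent are
\begin{align*}
m|\Lambda(z)-\sigma_T^2z^2/2|&\le Cm|z|^2\,T|z|\log^2T\le Ct^{-5\eta/2}\log^2t,\\
m|z|^2|\sigma_T^2-\sigma^2|&\le Ct^{6\eta}\,Tt^{-1/2}\log t=Ct^{-6\eta}\log t,\\
m|z|\,|\pi(f_T)-\pi(f)|&\le Ct^{1/2+3\eta}\,Tt^{-1}=Ct^{-9\eta}.
\end{align*}
All three are $O(t^{-2\eta})$.
\end{proof}

\subsection{Comparison of batch sums}

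Given $N\in\N$, define a grid by
\[
t_0=N,\qquad t_{k+1}=t_k+\lceil t_k^{1-\eta}\rceil,
\]
and set $t_{-1}=0$. For $k\geq 0$ the $k$th batch is $I_k=\{t_{k-1}+1,\dots,t_k\}$. Its length $m_k$ satisfies $\frac12t_k^{1-\eta}\le m_k\le t_k$. An interval $[u,2u)$ contains at most $u^\eta+1$ grid points, so
\begin{equation}\label{eq:sums}
\sum_{k\ge0}t_k^{-2\eta}\le CN^{-\eta},\qquad\sum_{j=0}^kt_j^{1/2-3\eta/2}\le Ct_k^{1/2-\eta/2}.
\end{equation}
Let $\zeta_0,\zeta_1,\dots$ be independent standard normal variables, independent of the chain. With $T_k=t_k^{1/p+\eta}$ define
\begin{equation}\label{eq:Y}
Y_k=\sum_{j\in I_k}f_{T_k}(X_j)+\sqrt{m_k}\,t_k^{-2\eta}\zeta_k,\qquad k\ge0.
\end{equation}

\begin{thm}\label{thm:comparison}
Let $\Gamma=\bigotimes_{k\ge0}\cN(m_k\pi(f),m_k\sigma^2)$. For every $N\in\N$ and every measurable set $E$ of real sequences,
\[
\big|\PP_\nu[(Y_k)_{k\ge0}\in E]-\Gamma(E)\big|\le CN^{-\eta}\,\Gamma(E)+Ce^{-N^\eta}.
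\]
\end{thm}

\begin{proof}
We may assume that $N$ is large.

\textbf{Step 1: one batch.} Fix $k$ and write $t=t_k$, $a_k=\min I_k$, $w=t^{-2\eta}$ and $v=\sigma^2+w^2$. Let $\Omega_k\in\sigma(X_{a_k})$ be the event from Corollary~\ref{cor:laplace} with $m=M=m_k$. We work on $\Omega_k$, conditionally on $X_{a_k}$.

The variable $U=(Y_k-m_k\pi(f))/\sqrt{m_k}$ has Laplace transform $L(z)e^{w^2z^2/2}$. Here $L$ is the Laplace transform of a bounded variable, and
\[
L(z)=e^{\sigma^2z^2/2}\big(1+O(t^{-2\eta})\big)\qquad\text{for }|z|\le2t^{3\eta}.
\]
Let $|y|\le t^\eta$ and $u=y/v$, so that $|u|\le t^{3\eta}$. By Fourier inversion, the density of $U$ at $y$ is
\[
\frac1{2\pi}\int_\R L(u+is)\,e^{w^2(u+is)^2/2-(u+is)y}\,\d s.
\]
For $|s|\le t^{3\eta}$ the integrand equals $e^{-y^2/2v}e^{-vs^2/2}(1+O(t^{-2\eta}))$. For $|s|>t^{3\eta}$ we use $|L(u+is)|\le L(u)$ to bound its modulus by $2e^{-y^2/2v}e^{-w^2s^2/2}$. This range contributes at most $Ce^{-y^2/2v}\,t^{2\eta}\exp(-t^{2\eta}/2)$.

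So the density of $U$ at $y$ is $1+O(t^{-2\eta})$ times that of $\cN(0,v)$. Since $w^2(1+y^2)\le2t^{-2\eta}$, we may replace $v$ by $\sigma^2$ in this statement. Chernoff's bound with $z=\pm t^\eta/v$ also shows that $|U|>t^\eta$ has conditional probability at most $C\exp(-ct^{2\eta})$.

\textbf{Step 2: all batches.} Let $(Y_k')$ have law $\Gamma$ and be independent of everything else. Put $\widetilde Y_k=Y_k$ on $\Omega_k$, and $\widetilde Y_k=Y_k'$ otherwise. Define the intervals
\[
J_k=\{y\colon|y-m_k\pi(f)|\le\sqrt{m_k}\,t_k^\eta\}.
\]
Condition on $X_1,\dots,X_{a_k}$ and on $(\zeta_j,Y'_j)_{j<k}$. These variables determine $\widetilde Y_0,\dots,\widetilde Y_{k-1}$. By the Markov property and Step 1, the conditional density of $\widetilde Y_k$ on $J_k$ is $1+O(t_k^{-2\eta})$ times the density of $Y_k'$.

We multiply these bounds and use \eqref{eq:sums}. With $J=\prod_kJ_k$ and $\widetilde Y=(\widetilde Y_k)$ this gives
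\[
(1-CN^{-\eta})\,\Gamma(E\cap J)\le\PP_\nu[\widetilde Y\in E\cap J]\le(1+CN^{-\eta})\,\Gamma(E\cap J).
\]
Indeed, for cylinder sets $E$ this follows by imposing the constraints $J_0,\dots,J_n$ and letting $n\to\infty$. The monotone class theorem extends it to all measurable $E$. Finally, each of $\Gamma(J^c)$, $\PP_\nu[\widetilde Y\notin J]$ and $\PP_\nu[\widetilde Y\ne(Y_k)]$ is at most $C\sum_k\exp(-ct_k^{2\eta})\le Ce^{-N^\eta}$.
\end{proof}

\section{Optimal pathwise stability}\label{sec:main}

We now define the estimator, prove its optimality and compare it with the ergodic average.

\subsection{Convergence results}

Given $N$ and a rate $r$, take $Y_k$ from \eqref{eq:Y} and put
\[
A_k=\frac{Y_0+\dots+Y_k}{t_k},\qquad\varrho_k=r_{t_{k+1}-1}.
\]
Let $(z_k)$ be the follower of $(A_k)$ with radii $(\varrho_k)$, and define
\[
\widehat\mu_n=z_k\qquad\text{for }t_k\le n<t_{k+1}.
\]
This estimator can be updated online with a fixed number of stored values. It uses $N$, $r$ and $p$. It needs neither $\sigma$, nor the metric, nor any mixing constant.

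\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\sigma>0$, and let $\kappa=\frac{p-2}{208p}$. There is a constant $C$ such that the following holds for every $N\in\N$ and every rate $r$.
\begin{itemize}
\item[i)] The estimator $\widehat\mu$ satisfies
\[
|F_N(\widehat\mu,r)-Q_N(r)|\le CN^{-\kappa}Q_N(r)+Ce^{-N^\kappa}.
\]
\item[ii)] Every estimator $\mu$ satisfies
\[
\sup_{|\theta|\le1}F_N^\theta(\mu,r)\ge(1-CN^{-\kappa})\,Q_N(r)-Ce^{-N^\kappa}.
\]
\end{itemize}
\end{thm}

The Gaussian chains in ii) have asymptotic variance $\sigma^2$. They satisfy both (W) and (G), with bounds that are uniform in $|\theta|\le1$. So, up to the stated errors, $\widehat\mu$ is minimax over every class of problems which contains these chains, has asymptotic variance $\sigma^2$, and satisfies Assumption~\ref{ass} uniformly. We record some explicit cases before giving the proofs.

\begin{cor}\label{cor:rates}
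Under the assumptions of Theorem~\ref{thm:main}, the following holds as $N\to\infty$.
\begin{itemize}
\item[i)] For $r_n=\log(n)/\sqrt n$,
\[
F_N(\widehat\mu,r)\sim Q_N(r)\sim\frac\sigma2\,\phi\Big(\frac{\log N}\sigma\Big).
\]
\item[ii)] For $r_n=\sigma\sqrt{2a\log\log(n)/n}$ with $a>1$,
\[
F_N(\widehat\mu,r)\sim Q_N(r)\sim\frac{\phi(0)\sqrt{2a\log\log N}}{2(a-1)(\log N)^{a-1}}.
\]
\item[iii)] Let $r_n=\sigma\psi_n/\sqrt n$ be a rate with $(\psi_n)$ non-decreasing. If the series $\sum_n\psi_ne^{-\psi_n^2/2}/n$ converges, then $F_N(\widehat\mu,r)\to0$. If it diverges, then $\sup_{\theta\in\R}F_N^\theta(\mu,r)=1$ for every $N$ and every estimator $\mu$.
\end{itemize}
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N$ be large. Since $r$ is non-increasing, $\widehat\mu$ fails exactly when $|z_k-\pi(f)|>\varrho_k$ for some $k$. This event is determined by $(Y_k)$.

Under $\Gamma$, the sequence $(A_k)$ has the law of $(\pi(f)+\beta(t_k))$. As in the proof of Theorem~\ref{thm:gauss}, we apply Proposition~\ref{prop:control} to $(A_k-A_0)$. It shows that the failure event has $\Gamma$-probability
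\[
Q'=\PP\big[\exists k\ \exists t\in[t_k,t_{k+1})\colon\beta(t)>\varrho_k\big].
\]
Theorem~\ref{thm:comparison} gives $F_N(\widehat\mu,r)\simeq Q'$.

On $[t_k,t_{k+1})$ we have $r_{\lfloor t\rfloor}\ge\varrho_k$, so $Q'\ge Q_N(r)$. Conversely, suppose that \eqref{eq:osc} holds and that $\beta(s)>\varrho_k$ for some $s\in[t_k,t_{k+1})$. Then $\beta(n)+h(n)>r_n$ for $n=t_{k+1}-1$. Hence
\[
Q_N(r)\le Q'\le Q_N^{(1)}(r)+Ce^{-N^\kappa}.
\]
Lemma~\ref{lem:shift} yields $Q'\simeq Q_N(r)$, which proves i).

For ii), use \eqref{eq:bayes} with $u=\sqrt N$. The prior mass of $\{|\theta|>1\}$ is at most $2\exp(-\sqrt N/2\sigma^2)$. By \eqref{eq:osc}, the right hand side of \eqref{eq:bayes} is at least $Q_N^{(-1)}(r)-Ce^{-N^\kappa}$. Another application of Lemma~\ref{lem:shift} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We use the following theorem of Strassen \cite[Theorem 1.2]{Str67}. Let $\varphi>0$ be continuously differentiable. Assume that $t^{-\delta}\varphi(t)$ increases for some $\delta>0$, and that $\varphi'(s)/\varphi'(t)\to1$ as $t\to\infty$ and $s/t\to1$. If $\ell_\varphi=\sup\{t\colon B_t\ge\varphi(t)\}$ is almost surely finite, then it has a density on $(0,\infty)$, and this density is asymptotic to $\varphi'(t)\,t^{-1/2}\phi(\varphi(t)/\sqrt t)$ as $t\to\infty$.

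In i) and ii), extend $r$ to real arguments by the same formula and set $\varphi(t)=tr(t)/\sigma$ for large $t$. The hypotheses hold, and $\ell_\varphi$ is finite by the law of the iterated logarithm. For large $t$ we have $0\le r_{\lfloor t\rfloor}-r(t)<h(t)$. Thus
\[
Q_N(r)\le\PP[\ell_\varphi\ge N]\le Q_N^{(1)}(r),
\]
and $\PP[\ell_\varphi\ge N]\simeq Q_N(r)$. With $\psi(t)=\varphi(t)/\sqrt t$, Strassen's theorem gives
\[
\PP[\ell_\varphi\ge N]\sim\frac12\int_N^\infty\psi(t)\,\phi(\psi(t))\,\frac{\d t}t.
\]
Substituting $u=\log t$ yields the two stated expressions. Both are of larger order than $e^{-N^\kappa}$, so i) and ii) follow from Theorem~\ref{thm:main}.

For iii) we use the integral test of Kolmogorov, Erd\H{o}s and Feller, see \cite{IM65,Fel46}. If the series converges, then almost surely $B_t\le\sqrt t\,\psi_{\lfloor t\rfloor}\le tr_{\lfloor t\rfloor}/\sigma$ for all large $t$, so $Q_N(r)\to0$. If it diverges, then almost surely $B_n>\sqrt n\,\psi_n$ for infinitely many $n$, so $Q_N(r)=1$. Now apply Theorems~\ref{thm:main} and \ref{thm:gauss}.
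\end{proof}

For slow rates, $Q_N(r)$ can be much smaller than the term $e^{-N^\kappa}$. In that case stronger clipping gives the optimal exponent.

\begin{prop}\label{prop:slow}
Let the assumptions of Theorem~\ref{thm:main} hold, and let $r_n=n^{-1/2+\alpha}$ with $\alpha\in(0,1/2)$. Define $\widetilde\mu_n=\frac1nS_nf_{T}$ with $T=r_n^{-2/p}$. Then, as $N\to\infty$,
\[
F_N(\widetilde\mu,r)\le\exp\Big(-(1+o(1))\frac{N^{2\alpha}}{2\sigma^2}\Big).
\]
The reverse inequality holds for $\inf_\mu\sup_{|\theta|\le1}F_N^\theta(\mu,r)$.
\end{prop}

\begin{proof}
Put $\varepsilon_n=Tr_n=r_n^{1-2/p}$, which is a negative power of $n$. Lemma~\ref{lem:var} gives $|\pi(f_T)-\pi(f)|\le C\varepsilon_nr_n$ and $|\sigma_T^2-\sigma^2|\le C\varepsilon_n\log n$.

For sufficiently large $n$, apply Lemma~\ref{lem:laplace} with $a=1$, $m=n$, $z=\pm r_n/\sigma^2$ and $b=\lceil C_1n^{2\alpha}\rceil$. Choose the constant $C_1$ so that the exceptional probability is at most $C\exp(-n^{2\alpha}/\sigma^2)$. We have
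\[
bT|z|\le C\varepsilon_nn^{2\alpha},\qquad
n\Lambda(z)\le\frac{n^{2\alpha}}{2\sigma^2}\big(1+C\varepsilon_n\log^2n\big).
\]
Chernoff's bound, applied conditionally on $X_1$, yields
\[
\PP_\nu\big[|\widetilde\mu_n-\pi(f)|>r_n\big]\le C\exp\Big(-\frac{n^{2\alpha}}{2\sigma^2}\big(1-C\varepsilon_n\log^2n\big)\Big).
\]
Summation over $n\ge N$ proves the first claim.

For the second claim, let $\theta\in(r_N,1]$. The sign of $\mu_N$ is a test between the means $\theta$ and $-\theta$, and it errs only if $\mu$ fails. By the Neyman--Pearson lemma, one of its two error probabilities is at least $\int_{\theta\sqrt N/\sigma}^\infty\phi(x)\,\d x$. Now let $\theta\downarrow r_N$.
\end{proof}

\begin{rem}\label{rem:zero}
If $\sigma=0$, then $F_N(\widehat\mu,r)\le Ce^{-N^\kappa}$ for every rate with $r_n\ge n^{-1/2}$. Indeed, Corollary~\ref{cor:laplace} does not need $\sigma>0$. Chernoff's bound with $z=\pm t_k^{3\eta-1/2}$ and the Gaussian tail of $\zeta_k$ show that $|Y_k-m_k\pi(f)|\le2t_k^{1/2-3\eta/2}$ for all $k$, with probability at least $1-Ce^{-N^\kappa}$. For large $N$, \eqref{eq:sums} then gives $|A_k-\pi(f)|\le\varrho_k$ for all $k$, and Lemma~\ref{lem:follow} applies.
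\end{rem}

\subsection{The ergodic average}

Write $\bar\mu_n=\frac1nS_nf$. The next theorem replaces the first bound in \eqref{eq:old} by a negative power of $N$. For the rates in Corollary~\ref{cor:rates}~ii) it shows that
\[
F_N(\bar\mu,r)\sim2F_N(\widehat\mu,r)
\]
for every chain and integrand covered by Theorem~\ref{thm:main}.

\begin{thm}\label{thm:average}
Under the assumptions of Theorem~\ref{thm:main}, for every $N\in\N$ and every rate $r$,
\[
2Q_N(r)-Q_N(r)^2-CN^{-c}\le F_N(\bar\mu,r)\le2Q_N(r)+CN^{-c}.
\]
\end{thm}

\begin{proof}
Let $N$ be large. We first show that, on an extension of the probability space, each of the following statements holds with probability at least $1-CN^{-c}$.
\begin{itemize}
\item[(a)] No clipping occurs, that is, $|f(X_j)|\le T_k$ for all $k$ and all $j\in I_k$.
\item[(b)] For all $k\ge1$ and $n\in I_k$,
\[
\bigg|\sum_{j=t_{k-1}+1}^n\big(f_{T_k}(X_j)-\pi(f)\big)\bigg|\le t_k^{\eta/5}\sqrt{m_k}.
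\]
\item[(c)] For a suitable Brownian motion, $A_k=\pi(f)+\beta(t_k)$ for all $k$.
\item[(d)] Property \eqref{eq:osc} holds, and $|\zeta_k|\le t_k^{\eta/2}$ and $|\beta(t_k)|\le t_k^{-1/2+\eta/2}$ for all $k$.
\end{itemize}
For (a), we have $\PP_{\nu_0}[|f(X_j)|>T]\le CT^{-p}+C\gamma^j/T$. This is clear if $\nu_0=\pi$. Otherwise it follows from Markov's inequality and \eqref{eq:lip}, applied to $|f-f_{T/2}|$. Since $m_kT_k^{-p}\le t_k^{-2\eta}$, a union bound together with \eqref{eq:sums} and \eqref{eq:holder} proves (a).

Statement (b) follows from Corollary~\ref{cor:laplace} with $z=\pm m_k^{-1/2}$, Chernoff's bound and a union bound over $n$. For (c), Theorem~\ref{thm:comparison} shows that the law of $(Y_k)$ is within $CN^{-\eta}$ of $\Gamma$ in total variation. We take a maximal coupling and fill in independent Brownian bridges. Statement (d) follows from Lemma~\ref{lem:shift} and Gaussian tail bounds.

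Suppose that (a)--(d) hold, and let $t_k\le n<t_{k+1}$. By \eqref{eq:sums}, the added noise in $Y_0+\dots+Y_k$ is $O(n^{1/2-\eta/2})$. By (b), the incomplete batch contributes $O(n^{1/2-3\eta/10})$ to the centred sum. Also $(n-t_k)\beta(t_k)=O(n^{1/2-\eta/2})$. Hence
\[
S_nf-n\pi(f)=n\beta(t_k)+O(n^{1/2-3\eta/10}).
\]
Since $3\eta/10>\eta/4$, property \eqref{eq:osc} now gives
\[
|\bar\mu_{\lfloor t\rfloor}-\pi(f)-\beta(t)|\le2h(t)\qquad\text{for all }t\ge N.
\]
A union bound over the two signs yields $F_N(\bar\mu,r)\le2Q_N^{(2)}(r)+CN^{-c}$.

In the other direction, $F_N(\bar\mu,r)\ge\PP[E_+\cup E_-]-CN^{-c}$, where
\[
E_\pm=\{\exists t\ge N\colon\pm\beta(t)>r_{\lfloor t\rfloor}+2h(t)\}.
\]
Both events have probability $Q_N^{(-2)}(r)$. If $t$ is restricted to a finite set, then $E_+$ is increasing and $E_-$ is decreasing in the independent increments of $B$. By Harris' inequality \cite{Har60}, such events are negatively correlated. Exhausting the rational times gives $\PP[E_+\cap E_-]\le Q_N^{(-2)}(r)^2$. It remains to use $|Q_N^{(\pm2)}(r)-Q_N(r)|\le CN^{-\kappa}$ from Lemma~\ref{lem:shift}.
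\end{proof}

\begin{rem}\label{rem:poly}
A polynomial term cannot be avoided in Theorem~\ref{thm:average}. Let $f(x)=x$, and let the $X_j$ be independent and symmetric with $\PP[|X_j|>u]=u^{-p-1}$ for $u\ge1$. If $Nr_N\ge1$, then
\[
\PP[\bar\mu_N>r_N]\ge\tfrac12\PP[X_1>Nr_N]=\tfrac14(Nr_N)^{-p-1}.
\]
The median of $\ell$ independent runs fails with at least the $\ell$th power of this probability. So neither the average nor the median of a fixed number of runs can attain Corollary~\ref{cor:rates}~i) or Proposition~\ref{prop:slow}.
\end{rem}

\subsection{Applications}

The contraction properties used here, and the conditions on the target under which they hold, are collected in \cite[Section 2.3]{Hof26}. In each of the first three cases (W) holds for every starting point.

\paragraph{Uniform ergodicity.} Take $d(x,y)=2\cdot\mathbf 1_{\{x\ne y\}}$. Our results apply to all bounded $f$. Examples are independent Metropolis--Hastings algorithms, geodesic slice sampling and stereographic samplers.

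\paragraph{Drift and minorisation conditions.} Let the chain be $U$-uniformly ergodic for a lower semi-continuous and $\pi$-integrable function $U\ge1$. Take $d(x,y)=\mathbf 1_{\{x\ne y\}}(U(x)+U(y))$. Our results apply to all $f\in L^p(\pi)$, $p>2$, for which $f/U$ is bounded. This covers the versions of the Metropolis adjusted Langevin algorithm and of the No-U-Turn-Sampler considered in \cite{Hof26}.

\paragraph{Euclidean metric.} Let the chain contract in the Euclidean metric, as simple slice sampling does for suitable rotationally invariant targets. It suffices that $\pi$ has a first moment and that $f$ is Lipschitz and lies in $L^p(\pi)$ for some $p>2$.

\paragraph{Spectral gap.} Under (G) no metric and no reversibility are needed, and every $f\in L^p(\pi)$ with $p>2$ is allowed.

\section{Discussion}

The best possible trade-off between a pathwise rate and its failure probability is described by the one-sided crossing probability $Q_N(r)$. A single MCMC run attains it under a Wasserstein contraction or a spectral gap. Clipping removes the effect of heavy tails, and the follower gains the remaining factor two.

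Several questions remain. We did not optimise $\kappa$, and our constants are not suited to small $N$, where the explicit bounds of \cite{Hof26} may be more useful. By Lemma~\ref{lem:follow}, those bounds remain valid for non-increasing rates after passing to the follower. When $Q_N(r)$ is smaller than $e^{-N^\kappa}$, we have determined only the exponential order of the optimum, and only for power rates. Finally, Lemma~\ref{lem:follow} uses the order of the real line, and we do not know the exact minimax value for vector-valued integrands.

\begin{thebibliography}{99}

\bibitem{Bal26} A.~Balsubramani, \emph{The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries}, arXiv:2606.28324, 2026.

\bibitem{BSW80} V.~E. Bene\v{s}, L.~A. Shepp and H.~S. Witsenhausen, \emph{Some solvable stochastic control problems}, Stochastics 4 (1980), 39--83.

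\bibitem{BLW14} I.~Berkes, W.~Liu and W.~B. Wu, \emph{Koml\'os--Major--Tusn\'ady approximation under dependence}, Ann. Probab. 42 (2014), 794--817.

\bibitem{BMS12} W.~Bo{\l}t, A.~A. Majewski and T.~Szarek, \emph{An invariance principle for the law of the iterated logarithm for some Markov chains}, Studia Math. 212 (2012), 41--53.

\bibitem{BCLZ04} L.~D. Brown, A.~V. Carter, M.~G. Low and C.-H. Zhang, \emph{Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift}, Ann. Statist. 32 (2004), 2074--2097.

\bibitem{BCL13} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi, \emph{Bandits with heavy tail}, IEEE Trans. Inform. Theory 59 (2013), 7711--7717.

\bibitem{CDM18} C.~Cuny, J.~Dedecker and F.~Merlev\`ede, \emph{On the Koml\'os, Major and Tusn\'ady strong approximation for some classes of random iterates}, Stochastic Process. Appl. 128 (2018), 1347--1385.

\bibitem{DR67} D.~A. Darling and H.~Robbins, \emph{Confidence sequences for mean, variance, and median}, Proc. Natl. Acad. Sci. USA 58 (1967), 66--68.

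\bibitem{DH24} J.~Duchi and S.~Haque, \emph{An information-theoretic lower bound in time-uniform estimation}, Proceedings of the 37th Conference on Learning Theory, 2024.

\bibitem{DMNS21} A.~Durmus, E.~Moulines, A.~Naumov and S.~Samsonov, \emph{Probability and moment inequalities for additive functionals of geometrically ergodic Markov chains}, arXiv:2109.00331, 2021.

\bibitem{Far64} R.~H. Farrell, \emph{Asymptotic behavior of expected sample size in certain one sided tests}, Ann. Math. Statist. 35 (1964), 36--72.

\bibitem{Fel46} W.~Feller, \emph{The law of the iterated logarithm for identically distributed random variables}, Ann. of Math. 47 (1946), 631--638.

\bibitem{GL26} M.~Ge and Y.~Liu, \emph{Time-uniform dependent central limit theory}, arXiv:2610.29288, 2026.

\bibitem{HMS11} M.~Hairer, J.~C. Mattingly and M.~Scheutzow, \emph{Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations}, Probab. Theory Related Fields 149 (2011), 223--259.

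\bibitem{Har60} T.~E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. 56 (1960), 13--20.

\bibitem{HH01} H.~Hennion and L.~Herv\'e, \emph{Limit theorems for Markov chains and stochastic properties of dynamical systems by quasi-compactness}, Lecture Notes in Math. 1766, Springer, 2001.

\bibitem{Hof26} J.~Hofstadler, \emph{Pathwise stability of Wasserstein contractive Markov chain Monte Carlo}, arXiv:2602.19119, 2026.

\bibitem{HRMS21} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon, \emph{Time-uniform, nonparametric, nonasymptotic confidence sequences}, Ann. Statist. 49 (2021), 1055--1080.

\bibitem{IW77} N.~Ikeda and S.~Watanabe, \emph{A comparison theorem for solutions of stochastic differential equations and its applications}, Osaka J. Math. 14 (1977), 619--633.

\bibitem{IM65} K.~It\^o and H.~P. McKean, \emph{Diffusion processes and their sample paths}, Springer, 1965.

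\bibitem{JO10} A.~Joulin and Y.~Ollivier, \emph{Curvature, concentration and error estimates for Markov chain Monte Carlo}, Ann. Probab. 38 (2010), 2418--2442.

\bibitem{Kat76} T.~Kato, \emph{Perturbation theory for linear operators}, 2nd ed., Springer, 1976.

\bibitem{PYZ24} A.~Pengel, J.~Yang and Z.~Zhou, \emph{Gaussian approximation and output analysis for high-dimensional MCMC}, arXiv:2407.05492, 2024.

\bibitem{RY99} D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, 3rd ed., Springer, 1999.

\bibitem{Rud12} D.~Rudolf, \emph{Explicit error bounds for Markov chain Monte Carlo}, Dissertationes Math. 485 (2012).

\bibitem{Str67} V.~Strassen, \emph{Almost sure behavior of sums of independent random variables and martingales}, Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol.~II, Part~1, 1967, 315--343.

\bibitem{WR23} H.~Wang and A.~Ramdas, \emph{Catoni-style confidence sequences for heavy-tailed mean estimation}, Stochastic Process. Appl. 163 (2023), 168--202.

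\end{thebibliography}

\end{document}
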